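# Alternating sums determine the regret of two-armed partial-monitoring games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antos, Bartók and Szepesvári showed that a non-trivial two-armed partial-monitoring game with finitely many outcomes reduces to a bandit game. We ask what becomes of this theorem when the outcome is a point of an interval, a circle or a convex body. For an arbitrary outcome set, we prove that the minimax regret is either zero or of the order of $\sqrt T$ times the largest alternating sum of loss differences along a walk of length $\sqrt T$. The bandit theorem survives for Lipschitz losses on convex sets. Polynomial games on an interval already have the rate $\sqrt T\log T$ and every rational exponent in $[1/2,1]$. For the game of guessing the nearer of two stations on a circle, the regret is given at every horizon by the continued fraction of the distance between the stations.

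## 1 Introduction

A *two-armed partial-monitoring game* $\mathbf G$ consists of a set $Z$ of *outcomes*, two *loss functions* $\ell_1,\ell_2:Z\to[0,1]$, and two *feedback functions* $h_1,h_2$ on $Z$ with arbitrary values. These are known to both players, Learner and Nature. We do not assume that $Z$ is finite.

Before play starts, Nature secretly fixes outcomes $J_1,\dots,J_T\in Z$. In round $t$, Learner picks $I_t\in\{1,2\}$, possibly at random. He observes $h_{I_t}(J_t)$ and incurs the unobserved loss $\ell_{I_t}(J_t)$. The *minimax regret* is

$$
R_T^*(\mathbf G)=\inf_{\mathcal A}\ \sup_{J_1,\dots,J_T}\ \mathbb E\Big[\sum_{t=1}^T\ell_{I_t}(J_t)-\min_{i}\sum_{t=1}^T\ell_i(J_t)\Big],
$$

where $\mathcal A$ ranges over Learner's strategies. Only finitely many histories can occur against a fixed outcome sequence, so no measurability assumptions are needed.

The regret depends on the losses only through the *loss difference* $d=\ell_2-\ell_1$, which can be any function from $Z$ to $[-1,1]$. Put

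$$
\kappa=\min\{\sup d,\ \sup(-d)\}.
$$

If $\kappa\le0$, one action is always optimal and the minimax regret is zero. **We assume $\kappa>0$ throughout.** We write $a\asymp b$ when $a/b$ lies between two positive constants, which may depend on the game unless we say otherwise.

**Definition 1.** The game is *trivial* if $R_T^*\asymp T$. It *is a bandit* if there are bounded real functions $f_1,f_2$ such that

$$
d=f_2\circ h_2-f_1\circ h_1 .
$$

In a bandit, Learner can treat the observable number $f_i(h_i(J_t))$ as the loss of action $i$ without changing his regret. This is the reduction of Antos, Bartók and Szepesvári (2011), who recode the feedback of each action and shift both losses by a common function of the outcome.

## 2 Previous work

For finite outcome sets, the two cases of Definition 1 are exhaustive.

**Theorem 1** (Antos, Bartók and Szepesvári, 2011). *If $Z$ is finite, a non-trivial two-armed game is a bandit, and $R_T^*\asymp\sqrt T$.*

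Their upper bound comes from the bandit algorithm of Audibert and Bubeck (2009). We will use the following version, which has a better constant.

**Theorem 2** (Lattimore and Szepesvári, 2019b). *The minimax regret of the $N$-armed bandit with losses in $[0,1]$, against an oblivious adversary, is at most $\sqrt{2NT}$.*

With more actions, finite games have one further rate, $T^{2/3}$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019a,b). Lattimore and Szepesvári (2019a) also bound the size of pairwise loss estimators by the number of feedback symbols, and show that the regret can be proportional to this number. The graph used below is the one behind such bounds. For infinite outcome sets, the closest result is the following.

**Theorem 3** (Lattimore, 2022). *In a game with finitely many actions, $\limsup_T\log R_T^*/\log T$ is determined by a generalized information ratio. For each $p\in[1/2,1]$, some game with infinitely many outcomes has minimax regret $T^p$ up to subpolynomial factors.*

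This theorem does not distinguish $\sqrt T$ from $\sqrt T\log T$, so it cannot tell whether a game is a bandit. It also leaves an optimization over priors to be solved for each game.

Consider, for instance, the following *station game*. Two stations stand at distance $\alpha\in(0,1/2]$ on a circle of length one, and the outcome is a point of the circle. Learner picks a station and is told its distance from the outcome. If that distance were his loss, this would be an ordinary bandit. Instead, he loses $1$ if the other station is strictly nearer, and $0$ otherwise. Is the game still a bandit?

Some of the objects that we use to answer this are classical in other fields. Alternating sums along "lightning bolts" govern approximation by functions $f(x)+g(y)$ (Diliberto and Straus, 1951; Marshall and O'Farrell, 1983). Proposition 1 below is a construction of this kind, related also to the bounded-coboundary criterion of Gottschalk and Hedlund (1955). Composing the two involutions of a curve goes back to John (1941).

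The station game will lead to the discrepancy sums of a rotation with respect to a half circle. These are unbounded for irrational rotations (Kesten, 1966). Bonanno and Isola (2007) and Ralston (2011) study them through continued fractions, and Ralston proves logarithmic growth for bounded partial quotients. Lemma 4 is an estimate of the same kind, which we prove because we need it uniformly in all parameters.

In this note we find the order of the minimax regret of every two-armed game at every horizon, with no logarithmic slack. We then evaluate it for three families of games, including the station game.

## 3 Result

The regret will be read off a graph whose edges are the outcomes.

**Definition 2.** The *graph of $\mathbf G$* is the bipartite multigraph whose vertices on side $i$ are the pairs $(i,x)$ with $x\in h_i(Z)$. Each outcome $z$ is an edge joining $(1,h_1(z))$ to $(2,h_2(z))$. Crossing $z$ from side 1 to side 2 earns $d(z)$, and crossing it the other way earns $-d(z)$. The *weight* $w(\gamma)$ of a walk $\gamma$ is the total earned, and its length $|\gamma|$ is the number of crossings. Let

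$$
W(n)=\sup\{w(\gamma):|\gamma|\le n\}.
$$

The four parts of the next lemma follow, respectively, by reversing a walk, cutting it into $\lceil m/n\rceil$ pieces, repeating it, and cancelling its backtracks.

**Lemma 1.**

a) *$W$ is non-decreasing, $\kappa\le W(n)\le n$, and $|w(\gamma)|\le W(|\gamma|)$.*

b) *$W(m)\le(1+m/n)W(n)$ for all $m,n\ge1$.*

c) *If some closed walk has non-zero weight, then $W(n)\asymp n$.*

d) *The supremum defining $W$ may be restricted to walks whose consecutive edges are distinct.*

The function $W$ controls how well the game can be approximated by a bandit with a given range of losses.

**Proposition 1.** *For each $n\ge1$ there are functions $f_1,f_2$ with values in $[0,W(n)]$ such that*

$$
|d-(f_2\circ h_2-f_1\circ h_1)|\le W(n)/n .
$$

*Moreover, $\mathbf G$ is a bandit if and only if $W$ is bounded.*

*Proof.* Let $\varepsilon=W(n)/n$. For a vertex $v$, let $f(v)$ be the supremum of $w(\gamma)-\varepsilon|\gamma|$ over all walks ending at $v$, including the empty one. Lemma 1b gives $0\le f\le W(n)$.

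Suppose that $z$ joins $u$ on side 1 to $v$ on side 2. Appending $z$ to a walk shows that

$$
f(v)\ge f(u)+d(z)-\varepsilon\qquad\text{and}\qquad f(u)\ge f(v)-d(z)-\varepsilon .
$$

So $f_i(x)=f((i,x))$ has the required property.

If $W$ is bounded, the same construction with $\varepsilon=0$ shows that $\mathbf G$ is a bandit. Conversely, in a bandit the weight of every walk telescopes, so $W$ is bounded. ∎

In the other direction, a heavy walk yields two outcome distributions that are hard to tell apart. The proof of Theorem 1 perturbs a distribution in a direction that neither action can see. We use a direction that can be seen only at the two ends of the walk, and hide those ends under a large mass.

**Proposition 2.** *If $n=\lceil\sqrt T\rceil$, then $R_T^*\ge\kappa\sqrt T\,W(n)/128$.*

*Proof.* Fix $0<\kappa'<\kappa$ and a walk of weight $w>0$ with edges $z_1,\dots,z_m$, where $m\le n$. Let $s_k=1$ if the $k$th crossing goes from side 1 to side 2, and $s_k=-1$ otherwise. Define

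$$
\nu=\sum_{k=1}^m s_k\delta_{z_k},\qquad
\mu=\frac1{2m}\sum_{k=1}^m\delta_{z_k}+\frac{\delta_{z_1}+\delta_{z_m}}4 .
$$

Writing $\nu(d)$ for $\int d\,\mathrm d\nu$, we have $\nu(d)=w$. The total mass $s$ of $\nu$ lies in $\{-1,0,1\}$.

Choose $z_0$ with $|d(z_0)|\ge\kappa'$ and $d(z_0)\mu(d)\le0$, and put

$$
\lambda=\frac{|d(z_0)|}{|d(z_0)|+|\mu(d)|}\in[\kappa'/2,1],\qquad p=\lambda\mu+(1-\lambda)\delta_{z_0}.
$$

Then $p(d)=0$. Let $\varepsilon=\lambda/(8n)$ and

$$
p_\pm=p\pm\varepsilon(\nu-sp).
$$

These measures have total mass one, and $p_\pm\ge p/2-\varepsilon\sum_{k=1}^m\delta_{z_k}\ge0$. They are therefore probability distributions, with $p_\pm(d)=\pm\varepsilon w$.

Let a superscript $i$ denote the image of a measure under $h_i$. Up to sign, $\nu^i(x)$ is the number of departures of the walk from $(i,x)$ minus the number of arrivals. Hence $\nu^i$ vanishes except at the two end vertices, where $|\nu^i|\le1$ and $p^i\ge\lambda/4$. For both actions it follows that

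$$
\mathrm{KL}(p_\pm^i\,\|\,p^i)\le\chi^2(p_\pm^i\,\|\,p^i)
=\varepsilon^2\Big(\sum_{x:\,p^i(x)>0}\frac{\nu^i(x)^2}{p^i(x)}-s^2\Big)
\le\frac{8\varepsilon^2}{\lambda}\le\frac1{8T}.
$$

Fix a strategy. Let $\mathbb P_+,\mathbb P_-,\mathbb P_0$ be the laws of the action–feedback history under i.i.d. outcomes from $p_+,p_-,p$. The chain rule gives $\mathrm{KL}(\mathbb P_\pm\|\mathbb P_0)\le1/8$. By Pinsker's inequality, both $\mathbb P_\pm$ are within total variation distance $1/4$ of $\mathbb P_0$. Thus, for every $t$,

$$
\mathbb P_+(I_t=2)+\mathbb P_-(I_t=1)\ge1/2 .
$$

Since $I_t$ is independent of $J_t$, the expected regret under $p_+$ is at least $\varepsilon w\sum_t\mathbb P_+(I_t=2)$. Under $p_-$ it is at least $\varepsilon w\sum_t\mathbb P_-(I_t=1)$. The larger of these is at least

$$
\frac{\varepsilon wT}4\ge\frac{\kappa'wT}{64n}\ge\frac{\kappa'w\sqrt T}{128}.
$$

Take the supremum over walks and let $\kappa'\to\kappa$. ∎

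**Remark 1.** Both propositions use that there are two actions and that the feedback is deterministic, since this is what makes an outcome an edge. We make no claim about more actions or about noisy feedback.

Together, the propositions give the general formula.

**Theorem 4.** *For every two-armed game with $\kappa>0$ and every $T\ge1$,*

$$
\frac{\kappa}{128}\,\sqrt T\;W(\lceil\sqrt T\rceil)\ \le\ R_T^*(\mathbf G)\ \le\ 3\sqrt T\;W(\lceil\sqrt T\rceil).
$$

*In particular, $R_T^*=O(\sqrt T)$ if and only if the game is a bandit.*

*Proof.* The lower bound is Proposition 2. For the upper bound, take $f_1,f_2$ from Proposition 1 with $n=\lceil\sqrt T\rceil$. Run a bandit algorithm on the observable losses $f_i(h_i(J_t))\in[0,W(n)]$. Replacing the true losses by these changes the regret by at most $W(n)/n$ per round. By Theorem 2,

$$
R_T^*\le2\sqrt T\,W(n)+TW(n)/n\le3\sqrt T\,W(n).
$$

The last assertion follows from Proposition 1. ∎

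Theorem 1 is a special case. In a non-trivial game all closed walks have weight zero, so with $M$ outcomes we have $W\le M$. We also obtain the full list of possible growth rates.

**Corollary 1.** *Up to constant factors, the minimax regrets of two-armed games with $\kappa>0$ are exactly the positive functions $r(T)$ for which $r(T)/\sqrt T$ is non-decreasing and $r(T)/T$ is non-increasing.*

*Proof.* Given a game, the function $r(T)=T\sup_m W(m)/(m+\sqrt T)$ has both monotonicity properties. Let $n=\lceil\sqrt T\rceil$. The choice $m=n$ and Lemma 1b give $\sqrt T\,W(n)/3\le r(T)\le\sqrt T\,W(n)$.

Conversely, let $r$ be given, normalized so that $r(1)=1$. Put $b(0)=0$ and $b(k)=r(k^2)/k$. Then $b$ is non-decreasing and $b(k)/k$ is non-increasing, so $b$ is subadditive. Take the game whose graph consists of two isolated edges with $d=\pm1$ and a one-sided infinite path, the $k$th edge of which earns $b(k)-b(k-1)\in[0,1]$ when crossed outwards. It has $\kappa=1$ and $W=b$, so $R_T^*\asymp r(T)$. ∎

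We now compute $W$ for three families. The three lemmata are proved in the Appendix.

Call a game *convex with exponent $\beta\in(0,1]$* if $Z$ is a bounded convex subset of a product $X\times Y$ of Euclidean spaces, $h_1(x,y)=x$, $h_2(x,y)=y$, and $d$ is $\beta$-Hölder.

**Lemma 2.** *If all closed walks of a convex game with exponent $\beta$ have weight zero, then $W(n)=O(n^{1-\beta})$. For each $\beta$, some such game has $W(n)\asymp n^{1-\beta}$.*

Call a game *unimodal* if $Z$ is a compact interval, $h_1,h_2,d$ are real-analytic near $Z$, and each $h_i'$ has exactly one zero in $Z$, which is an interior sign change. Let $\sigma_i(z)$ be the other outcome with the same value of $h_i$ as $z$, when there is one, and let $\sigma_i$ fix the critical point. On the set $D$ where the composition is defined, put

$$
F=\sigma_2\circ\sigma_1,\qquad \varphi=d-d\circ\sigma_1 .
$$

The *index* $\rho$ of the game is $0$ if $\varphi$ is non-zero at some fixed point of $F$. Otherwise it is the minimum of $j/(k-1)$ over those fixed points at which $\varphi$ vanishes to a finite order $j$ and $F(z)-z$ vanishes to a finite order $k\ge2$. In this second case we set $\rho=\infty$ if there is no such point or if $D$ is a singleton.

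**Lemma 3.** *A unimodal game of index $\rho$ has $W(n)\asymp\sum_{i=1}^n i^{-\rho}$, where the sum is read as $1$ when $\rho=\infty$.*

For the station game, let $1=q_0<q_1<\cdots$ be the denominators of the continued-fraction convergents of $\alpha=[0;a_1,a_2,\dots]$. If $\alpha$ is rational, use the expansion ending in $a_K\ge2$ and put $q_{K+1}=\infty$. Define

$$
Q_\alpha(n)=\sum_{k:\ q_k\le n,\ q_k\text{ odd}}\frac{\min(n,q_{k+1})}{q_k}.
$$

**Lemma 4.** *In the station game, $Q_\alpha(n)/1020\le W(n)\le9\,Q_\alpha(n)$ for all $\alpha$ and $n$.*

This settles the fate of Theorem 1 in all three families.

**Theorem 5.**

a) *A non-trivial convex game with Lipschitz loss difference is a bandit. With exponent $\beta$, a non-trivial convex game has $R_T^*=O(T^{1-\beta/2})$, and this order is attained.*

b) *A unimodal game of index $\rho$ has*

$$
R_T^*\asymp\begin{cases}\sqrt T&\text{if }\rho>1,\\ \sqrt T\log T&\text{if }\rho=1,\\ T^{1-\rho/2}&\text{if }\rho<1.\end{cases}
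$$

*The rates that occur are exactly $\sqrt T\log T$ and $T^r$ with rational $r\in[1/2,1]$. All of them occur with polynomial $h_1,h_2,d$.*

c) *With absolute constants, for all $\alpha$ and $T$, the station game has*

$$
R_T^*\asymp\sqrt T\;Q_\alpha(\lceil\sqrt T\rceil).
$$

*If $\alpha=p/q$ in lowest terms, the game is a bandit for even $q$ and trivial for odd $q$. If $\alpha$ is irrational, it is neither, and*

$$
\limsup_{T\to\infty}\frac{\log R_T^*}{\log T}=1-\frac1{2\tau},\qquad
\tau=\limsup_{k\to\infty,\ q_k\text{ odd}}\frac{\log q_{k+1}}{\log q_k}\in[1,\infty].
$$

*If $\alpha$ is irrational with bounded partial quotients, then $R_T^*\asymp\sqrt T\log T$.*

*Proof.* a) By Lemma 1c and Theorem 4, the closed walks of a non-trivial game have weight zero. Apply Lemma 2 and Theorem 4.

b) The formula follows from Lemma 3 and Theorem 4. To realize all rates, fix integers $j\ge0$ and $k\ge2$, and take

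$$
Z=[-1,1],\qquad h_1=z^2,\qquad h_2=z^2+\varepsilon z(z^2-\tfrac14)^k,\qquad d=z(z^2-\tfrac14)^j .
$$

For small $\varepsilon>0$ we have $h_2''>0$, the game is unimodal, and $\pm1/2$ are interior points of $D$. Here $\varphi=2d$ and

$$
h_2(F(z))-h_2(z)=h_2(-z)-h_2(z)=-2\varepsilon z(z^2-\tfrac14)^k .
$$

So only $0$ and $\pm1/2$ can be fixed by $F$. The point $0$ is not fixed, because $h_2'(0)\ne0$. The points $\pm1/2$ are fixed, and $F(z)-z$ vanishes there to order $k$, because $h_2'(\pm1/2)\ne0$. Hence $\rho=j/(k-1)$, an arbitrary non-negative rational.

c) Here $\kappa=1$, so the formula follows from Lemma 4 and Theorem 4. For $\alpha=p/q$, the sum $Q_\alpha(n)$ is bounded if $q$ is even, and contains the term $n/q$ if $q$ is odd and $n\ge q$.

Let $\alpha$ be irrational. Consecutive denominators are coprime, so at least every second one is odd. Each term of the sum is at least $1$, so $Q_\alpha(n)\to\infty$. Since $\sum_k1/q_k<\infty$, dominated convergence gives $Q_\alpha(n)=o(n)$.

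The sum has $O(\log n)$ terms. If $\tau'>\tau$, then $q_k\ge q_{k+1}^{1/\tau'}$ for all but finitely many odd $q_k$, and the corresponding terms are at most $n^{1-1/\tau'}$. On the other hand, $Q_\alpha(q_{k+1})\ge q_{k+1}/q_k$ for odd $q_k$. Thus $\limsup_n\log Q_\alpha(n)/\log n=1-1/\tau$, which gives the exponent.

Finally, if the partial quotients are bounded, then the terms are bounded and there are $\asymp\log n$ of them. ∎

**Remark 2.** The simplest instances of b) have $Z=[-1/2,1/2]$, $d=z$, $h_1=z^2$ and $h_2=z^2+z^e$, with $e\in\{3,5\}$. The only fixed point is $0$, where $F(z)-z\sim-z^{e-1}$, so $\rho=1/(e-2)$. The feedback $z^2+z^3$ therefore gives regret $\asymp\sqrt T\log T$, and the feedback $z^2+z^5$ gives regret $\asymp T^{5/6}$.

**Remark 3.** Part c) also applies to finite games. Let $\alpha=p/q$ with $q$ even, place the stations at $\pm\alpha/2$, and allow only the $4q$ multiples of $1/(4q)$ as outcomes. This leaves $W$ unchanged, because the sums in (1) below are constant between consecutive multiples of $1/(2q)$. For $T\ge q^2$, the constant hidden in Theorem 1 is then, up to absolute factors, the sum of the partial quotients $a_{k+1}$ for which $q_k$ is odd.

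## Appendix

### Proof of Lemma 2

Let $C$ be the Hölder constant of $d$ and $\Delta$ the diameter of $Z$. Call a finite sequence in $Z$ a *staircase* if each move is horizontal (keeps $y$ fixed) or vertical (keeps $x$ fixed). Its *drop* is the sum of $d(z)-d(z')$ over its horizontal moves $z\to z'$.

A horizontal move corresponds to a two-edge walk of weight $d(z)-d(z')$ from $(1,h_1(z))$ to $(1,h_1(z'))$. A vertical move does not change $h_1$. Hence every closed staircase has drop zero.

Consider a walk with edges $z_1,\dots,z_m$ that starts and ends on side 1. Any walk takes this form after deleting at most two edges. The points $z_1,\dots,z_m$ form a staircase whose drop is the weight of the walk.

Let $o$ be the average of these points, let $\eta=1/(2m)$, and let $e\in\{z_1,z_m\}$. We can write

$$
e-o=\sum_{k=1}^{m-1}c_k(z_{k+1}-z_k),\qquad |c_k|\le1 .
$$

The horizontal component $u$ of $e-o$ has the same form, with coefficients $c_k'$ obtained by deleting the vertical moves. With $c'_0=c'_m=0$,

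$$
o+\eta u=\sum_{k=1}^m\Big(\frac1m+\eta(c'_{k-1}-c'_k)\Big)z_k
$$

is a convex combination, so it lies in $Z$. Thus $o,\ o+\eta u,\ o+\eta(e-o)$ is a staircase.

Take its images under the homotheties with centre $e$ and ratios $(1-\eta)^i$, for $0\le i<N$. They join into a staircase from $o$ to $e+(1-\eta)^N(o-e)$. Since $(1-\eta)^\beta\le1-\beta\eta$, its drop has absolute value at most

$$
C(\eta\Delta)^\beta\sum_{i\ge0}(1-\eta)^{i\beta}\le\frac{C\Delta^\beta}{\beta}(2m)^{1-\beta}.
$$

The two staircases obtained for $e=z_1$ and $e=z_m$ close up the staircase with points $z_k+(1-\eta)^N(o-z_k)$. The drop of the latter is therefore at most twice the displayed bound. Letting $N\to\infty$ and using the continuity of $d$, we get

$$
W(n)\le2+\frac{2C\Delta^\beta}{\beta}(2n)^{1-\beta}.
$$

For sharpness, take

$$
Z=\{((x,s),(y,s)):x,y,s\in[0,1],\ |y-x|\le s\},\qquad d=(y-x)s^{\beta-1},
$$

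with $d=0$ when $s=0$. We have $|d|\le s^\beta$ and $|\nabla d|=O(s^{\beta-1})$. For two points at distance $t$, use the first bound if their larger $s$-coordinate is at most $2t$, and the second otherwise. This shows that $d$ is $\beta$-Hölder.

Along a walk, $s$ is constant and the weight telescopes, so closed walks have weight zero. The walk through the feedback values $(k/n,1/n)$, $k=0,\dots,n$, taken on alternating sides, has weight $n^{1-\beta}$. ∎

### Proof of Lemma 3

Let $c_i$ be the critical point of $h_i$. We can write $h_i=h_i(c_i)\pm u_i^{2e_i}$, where $e_i\ge1$ is an integer and $u_i$ is analytic with $u_i'>0$ on $Z$. Then $\sigma_i=u_i^{-1}\circ(-u_i)$ is an analytic decreasing involution of a closed interval. Consequently $D$ is a closed interval, possibly empty or a point, and $F$ is analytic on $D$ with $F'>0$.

An *orbit segment* is a sequence $z,Fz,\dots,F^{m-1}z$ contained in $D$. It gives a walk starting on side 2 with edges

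$$
z,\ \sigma_1z,\ Fz,\ \sigma_1Fz,\ \dots,\ F^{m-1}z,\ \sigma_1F^{m-1}z,
$$

whose weight is $-\sum_{i<m}\varphi(F^iz)$. Every vertex has degree at most two, so every walk without backtracks takes this form after deleting at most three edges.

Let $V(n)$ be the supremum of $|\sum_{i<m}\varphi(F^iz)|$ over orbit segments with $m\le n$, including the empty one. Then $V(n)\le W(2n)\le3W(n)$ and $\kappa\le W(n)\le V(n)+3$. Hence $W\asymp1+V$.

If $\varphi$ is non-zero at a fixed point of $F$, then $V(n)\asymp n$, as claimed. Assume that $\varphi$ vanishes at all fixed points. If $D$ has at most one point, or $F$ is the identity, or $\varphi\equiv0$, then $V=0$ and $\rho=\infty$. In the remaining case, analyticity implies that there are finitely many fixed points, each with finite orders $j,k\ge1$.

*Upper bound.* Choose small disjoint open intervals around the fixed points. Since $F$ is increasing, an orbit segment is monotone and cannot pass a fixed point. Outside the chosen intervals, $|F(z)-z|$ is bounded away from zero, so a segment has only $O(1)$ points there.

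Consider the interval around a fixed point $x$ with orders $j,k$. At distance $t>0$ from $x$ we have $|\varphi|\asymp t^j$ and $|F(z)-z|\asymp t^k$. A segment sitting at $x$ contributes nothing. For any other segment, the points in this interval are consecutive. List their distances from $x$ as $t_1>t_2>\cdots$.

If $k=1$, then $0<F'(x)\ne1$. The $t_i$ then decrease geometrically, and these points contribute $O(1)$.

If $k\ge2$, then $t_{i+1}\asymp t_i$ and $t_i-t_{i+1}\asymp t_i^k$. The mean value theorem gives

$$
t_{i+1}^{1-k}-t_i^{1-k}\asymp1 .
$$

Thus $t_i=O(i^{-1/(k-1)})$, and these points contribute $O(\sum_{i\le n}i^{-j/(k-1)})$. Summing over the fixed points proves the upper bound.

*Lower bound.* Suppose that $\rho<\infty$ is attained at $x$. The interval $D$ contains a one-sided neighbourhood of $x$ on which, apart from $x$ itself, both $\varphi$ and $F(z)-z$ have constant sign. There, either $F$ or $F^{-1}$ moves points towards $x$. Iterating this map from a fixed starting point gives orbit segments of every length, with $t_i\asymp i^{-1/(k-1)}$ by the last display. There is no cancellation in the sum, so $V(n)$ is at least a constant times $\sum_{i\le n}i^{-\rho}$. ∎

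### Proof of Lemma 4

Identify the circle with $\mathbb R/\mathbb Z$, and write $\|\cdot\|$ for the distance to the nearest integer. Put station 1 at $\alpha/2$ and station 2 at $-\alpha/2$. Then $d(z)=\operatorname{sgn}\sin2\pi z$, so

$$
d(-z)=d(z+1/2)=-d(z).
$$

Action 1 confuses $z$ only with $\alpha-z$, and action 2 confuses it only with $-\alpha-z$. Alternating these reflections gives walks, and every walk without backtracks arises in this way. Starting on side 1, the edges are $z,\ -\alpha-z,\ z+2\alpha,\dots$, and they earn $d(z),\ d(z+\alpha),\ d(z+2\alpha),\dots$. Starting on side 2, they earn $-d(z),\ -d(z-\alpha),\dots$. Therefore

$$
W(n)=\max_{m\le n}\ \sup_z|S_m(z)|,\qquad S_m(z)=\sum_{j=0}^{m-1}d(z+j\alpha).\tag{1}
$$

We use the following standard facts about the convergents $p_k/q_k$ (Khinchin, 1964):

- $\gcd(p_k,q_k)=\gcd(q_k,q_{k+1})=1$ and $q_{k+2}\ge2q_k$, whenever these denominators are finite.
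- $1/(2q_{k+1})\le\|q_k\alpha\|=|q_k\alpha-p_k|\le1/q_{k+1}$.
- $\|j\alpha\|\ge\|q_k\alpha\|$ for $0<j<q_{k+1}$.

Write $n_k=\min(n,q_{k+1})$.

*Upper bound.* Greedy division writes any $m\le n$ as $\sum_kb_kq_k$, where the sum is over $q_k\le n$ and $b_kq_k\le n_k$. Split $S_m$ into blocks of these lengths. Fix $k$, and put $q=q_k$ and $\delta=\alpha-p_k/q$.

First, $|S_q|\le5$ by the usual Denjoy–Koksma argument. Indeed, the sum of $d$ over the equally spaced points $z+jp_k/q$, $0\le j<q$, has absolute value at most $1$. Moving the $j$th point by $j\delta$ sweeps out pairwise disjoint arcs, since $|j\delta|<1/q$. At most two of these arcs contain $0$ or $1/2$, so the sum changes by at most $4$. A block with odd $q_k$ thus contributes at most $5n_k/q_k$.

If $q$ is even, then $p_k$ is odd, so $d(y+q\alpha/2)=-d(y+\eta)$ with $\eta=q\delta/2$. Pair the terms that are $q/2$ apart within each run of $q$ terms. The block becomes a sum of differences

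$$
d(z+j\alpha)-d(z+j\alpha+\eta)
$$

over distinct indices $0\le j<q_{k+1}$. If $\eta=0$, all of them vanish. Otherwise the points $z+j\alpha$ are at mutual distance at least $\|q\alpha\|=2|\eta|$, so the arcs from $z+j\alpha$ to $z+j\alpha+\eta$ are disjoint. At most two differences are then non-zero, and the whole block contributes at most $4$.

Each even $q_k$ is preceded by an odd $q_{k-1}$, whose term in $Q_\alpha(n)$ is at least $1$. Hence $W(n)\le5Q_\alpha(n)+4Q_\alpha(n)$.

*Lower bound.* We test $S_m$ against a Riesz product, following the method of Halász (1981). Split the indices appearing in $Q_\alpha(n)$ into residue classes modulo 17, and choose a class $\Lambda$ with

$$
Q_\Lambda:=\sum_{k\in\Lambda}\frac{n_k}{q_k}\ge\frac{Q_\alpha(n)}{17}.
$$

Note that $Q_\Lambda\ge|\Lambda|$.

Put $u_m(\theta)=\sum_{j=0}^{m-1}e^{2\pi\mathrm ij\theta}$, so that $|u_m(\theta)|\le1/(2\|\theta\|)$. The Fourier coefficients of $S_m$ vanish at even frequencies, and

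$$
|\widehat S_m(\xi)|=\frac2{\pi|\xi|}\,|u_m(\xi\alpha)|\qquad\text{for odd }\xi.\tag{2}
$$

We first choose $m$. Fix $k\in\Lambda$, and let $\theta=q_k\alpha$ and $r=\max(1,\lfloor n_k/2\rfloor)\ge n_k/3$. Since $r\|\theta\|\le1/2$, we have $|u_r(\theta)|\ge2r/\pi$. Also $|u_m(\theta)|+|u_{m+r}(\theta)|\ge|u_r(\theta)|$. Summing over $0\le m\le n-r$ and using $n-r+1\ge n/2$ gives

$$
\frac1n\sum_{m=1}^n|u_m(\theta)|\ge\frac r{2\pi}\ge\frac{n_k}{6\pi}.
$$

By (2) and averaging, some $m\le n$ satisfies

$$
\sum_{k\in\Lambda}|\widehat S_m(q_k)|\ge\frac{Q_\Lambda}{3\pi^2}\ge\frac{Q_\Lambda}{30}.\tag{3}
$$

For this $m$, choose phases $\omega_k$ such that $\int_0^1S_m(z)\cos(2\pi q_kz+\omega_k)\,\mathrm dz=|\widehat S_m(q_k)|$, and set

$$
P(z)=\prod_{k\in\Lambda}\big(1+\cos(2\pi q_kz+\omega_k)\big)\ge0 .
$$

The expansion of $P$ consists of the constant $1$, the single cosines, and exponentials with frequencies $\xi=\sum_{k\in\Lambda}\epsilon_kq_k$, where $\epsilon_k\in\{0,\pm1\}$ and at least two of the $\epsilon_k$ are non-zero.

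Consider the terms of the last kind whose lowest non-zero index is $i$ and whose highest is $j=i+17g$. The absolute values of their coefficients sum to at most $2^{g-1}$. Since $q_{k+17}\ge256\,q_{k+1}$, we have $q_j\ge256^gq_{i+1}$, and

$$
|\xi|\ge\frac{q_j}2,\qquad
\|\xi\alpha\|\ge\frac1{2q_{i+1}}-\sum_{g'\ge1}\frac{256^{-g'}}{q_{i+1}}\ge\frac1{4q_{i+1}} .
$$

In particular $\xi\ne0$, so $\int_0^1P=1$. By (2),

$$
|\widehat S_m(\xi)|\le\frac{8q_{i+1}}{\pi q_j}\le3\cdot256^{-g}.
$$

All terms of the last kind together therefore contribute to $\int_0^1S_mP$, in absolute value, at most

$$
3|\Lambda|\sum_{g\ge1}2^{g-1}256^{-g}=\frac{3|\Lambda|}{254}\le\frac{Q_\Lambda}{60}.
$$

The constant term contributes nothing, because $S_m$ has mean zero. Combining this with (1) and (3),

$$
W(n)\ge\int_0^1S_mP\ge\frac{Q_\Lambda}{30}-\frac{Q_\Lambda}{60}\ge\frac{Q_\alpha(n)}{1020}.\qquad∎
$$
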